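# Sharp thresholds in the Bernstein–von Mises theorem for Pólya trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which dyadic Pólya trees with nondecreasing level parameters $(a_l)$ satisfy the nonparametric Bernstein–von Mises theorem in the multiscale spaces of Castillo and Nickl. At any bounded true density, the theorem holds in all these spaces if and only if $a_l\gtrsim l$. It holds in all of them with an efficient centring, at every positive continuous density, if and only if $a_l\asymp l$. These last priors, and their posteriors, are carried by singular measures. For parameters that diverge regularly below the threshold, we find the critical multiscale weights up to a constant factor. For constant parameters we exhibit a phase transition.

## 1 Introduction

A Pólya tree builds a random probability measure by repeatedly halving the unit interval and sharing mass between the halves through independent $\mathrm{Beta}(a_l,a_l)$ variables, where $l$ is the depth. Constant parameters give a conservative multiplicative cascade. If $\sum a_l^{-1}<\infty$ the measure has a density [10], and the customary choice is $a_l=cl^2$, see [8], [11].

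We study the limiting shape of the posterior when the data are sampled from a fixed density $f_0$. Castillo and Nickl [6] formulated the nonparametric Bernstein–von Mises (BvM) theorem as convergence of the rescaled posterior to a Gaussian process in a multiscale space $\mathcal M_0(w)$. The weights $w_l$ must grow faster than $\sqrt l$, and smaller weights give a stronger statement. With an efficient centring, the theorem makes multiscale credible balls asymptotically exact confidence sets.

The closest earlier result is Theorem 3 of Castillo [4]. It takes $a_l=2^{2l\delta}$ or $l2^{2l\delta}$ with $\delta>0$, and a positive $\alpha$-Hölder density $f_0$. It gives the BvM theorem in every multiscale space, with an efficient centring if $\delta\le\alpha$. Adaptive inference with modified trees that depend on the sample size was then developed in [5], [7], again for Hölder densities. In white noise, see [1], [13] for adaptive BvM theorems, [13] for a failure caused by thresholding, and [6, Remark 3] for a sufficient condition relating prior tails to weights. We know of no earlier necessary and sufficient condition for Pólya trees.

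Here we find how far the theorem of [4] extends. Among nondecreasing sequences, linear growth is necessary and sufficient, and $f_0$ only has to be bounded. In particular the customary prior is covered. For positive $\alpha$-Hölder densities, efficient centring in all the spaces is possible exactly when
$$l\lesssim a_l\lesssim l2^{2\alpha l}.$$
The upper endpoint is the rate-optimal prior of [4]. For positive continuous densities the window closes to $a_l\asymp l$, which contains no prior on densities.

The obstruction below the threshold comes from cascades, whose possible relevance was suggested in [4, Section 1.1]. At the depth where the data run out, the posterior starts a large number of independent cascades with comparable masses. The multiscale norm sees the most exceptional of them. We quantify this with additive martingales and size-biasing, techniques due to Kahane and Peyrière [9] and to the branching random walk literature, see [12].

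### 1.1 Definition

Let $\mathcal D_l$ be the set of dyadic intervals of $[0,1)$ of length $2^{-l}$, said to have level $l$. Write $I^-,I^+$ for the halves of $I$. Under the prior $\Pi$, the shares $P(I^-)/P(I)$, for $I\in\mathcal D_{l-1}$ and $l\ge1$, are independent $\mathrm{Beta}(a_l,a_l)$ variables. The positive numbers $a_l$ do not depend on the sample size.

Let $X=(X_1,\dots,X_n)$ be i.i.d. with law $P_0$ and density $f_0$. Let $P_n$ be the empirical measure and $N(I)=nP_n(I)$. An interval is *empty* if $N(I)=0$. Under the posterior, the shares are independent $\mathrm{Beta}(a_l+N(I^-),a_l+N(I^+))$ variables [8]. The posterior mean is denoted $\bar P$.

### 1.2 Function spaces and wavelets

For $I\in\mathcal D_l$ let $\psi_I=2^{l/2}(1_{I^+}-1_{I^-})$. We identify a measure or function $\mu$ with its Haar coefficients and put $|\mu|_l=\max_{I\in\mathcal D_l}|\langle\mu,\psi_I\rangle|$.

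A nondecreasing sequence $w_l\ge1$ is *admissible* if $w_l/\sqrt l\uparrow\infty$. The separable Banach space $\mathcal M_0(w)$ consists of the arrays with $|\mu|_l/w_l\to0$, normed by $\sup_l|\mu|_l/w_l$. Let $\mathbb G$ be the centred Gaussian array with covariances $\mathrm{Cov}_{P_0}(\psi_I,\psi_J)$. If $f_0$ is bounded and $w$ is admissible, $\mathbb G$ is a tight variable in $\mathcal M_0(w)$ [6, Proposition 3].

We say that **BvM($w$) holds** if there are statistics $T_n$ with the following properties.

- With probability tending to one, $T_n\in\mathcal M_0(w)$ and the posterior is carried by $\mathcal M_0(w)$.
- The bounded-Lipschitz distance on $\mathcal M_0(w)$ between the posterior law of $\sqrt n(P-T_n)$ and the law of $\mathbb G$ tends to zero in probability.

It holds **efficiently** if one can also arrange that $\sqrt n(T_n-f_0)\to\mathbb G$ in law in $\mathcal M_0(w)$. Failure of BvM($w$) thus means failure for every centring.

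### 1.3 Outline

Section 2 contains the results and Section 3 the main proofs. Section 4 treats a fractal example and proves four lemmas.

## 2 Main results

Throughout, $f_0$ is bounded and weights $w$ are admissible. Except in Theorem 5, the sequence $(a_l)$ is nondecreasing.

### 2.1 Limiting shape of the posterior distribution

**Theorem 1.** *Let $f_0$ be any bounded density and let $(a_l)$ be nondecreasing. Then BvM($w$) holds for every admissible $w$ if and only if $\inf_l a_l/l>0$. In that case one can centre at $\bar P$.*

### 2.2 Efficient centring

**Theorem 2.** *Let $\log f_0$ be bounded and let $(a_l)$ be nondecreasing with $\inf_l a_l/l>0$. Then BvM($w$) holds efficiently if and only if*
$$\sqrt{2^la_{l+1}}\,|f_0|_l=o(w_l).\tag{1}$$
*In that case $\bar P$ is an efficient centring.*

**Corollary 1.** *Let $(a_l)$ be nondecreasing. Consider the property that BvM($w$) holds efficiently for all admissible $w$ and all $f_0$ in a class $\mathcal F$.*

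1. *If $\mathcal F$ is the class of positive $\alpha$-Hölder densities on $[0,1]$, $0<\alpha\le1$, the property is equivalent to $l\lesssim a_l\lesssim l2^{2\alpha l}$.*
2. *If $\mathcal F$ is the class of positive continuous densities on $[0,1]$, or of all densities with bounded logarithm, it is equivalent to $a_l\asymp l$. Prior and posterior draws are then almost surely singular with respect to Lebesgue measure.*

### 2.3 Critical weights below the threshold

For $Y\sim\mathrm{Beta}(a,a)$ and $t\ge0$ put $\varphi(a,t)=\log E(\sqrt2Y)^t$. This function of $t$ is strictly convex, vanishes at $0$, is negative at $2$ and tends to infinity. Let $q(a)>2$ be its positive root. With $q_k=q(a_k)$ and $Y_i\sim\mathrm{Beta}(a_i,a_i)$, define
$$\omega_l=\sqrt{a_l}\,\max_{1\le k\le l}\ 2^{l/q_k}\prod_{i=k+1}^l\|\sqrt2Y_i\|_{q_k}.\tag{2}$$
Let $\kappa\approx3.56$ be the positive root of the strictly convex function
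$$\Lambda(t)=(2+t/2)\log2+(1+t)\log(1+t)-(2+t)\log(2+t).$$

**Theorem 3.** *Let $f_0$ be bounded. Suppose that $a_l\to\infty$ and that, for some $A$,*
$$a_l\le a_{l+1}\le(1+A/l)a_l,\qquad a_l=O(l).\tag{3}$$
*Then BvM($w$) holds if $w_l/\omega_l\to\infty$ and fails if $w_l=O(\omega_l)$. Moreover,*
$$\omega_l=\sqrt{a_l}\;2^{\,l/(\kappa a_l)+O(l/a_l^2)}.\tag{4}$$

For $a_l=cl^\theta$ with $0<\theta<1$, this gives $\log_2\omega_l\sim l^{1-\theta}/(\kappa c)$, so the BvM theorem fails for all polynomial weights. For $a_l=cl/\log_2(l+2)$, it holds with $w_l=(l\vee1)^s$ if and only if $s\ge1/2+1/(\kappa c)$.

For cascades the answer depends on whether
$$q(a)\,\partial_t\varphi(a,q(a))\ge\log2.\tag{5}$$

**Theorem 4.** *Let $f_0$ be bounded and $a_l\equiv a$.*

1. *If (5) holds, then BvM($w$) holds when $w_l2^{-l/q(a)}\to\infty$ and fails when $w_l=O(2^{l/q(a)})$.*
2. *If (5) fails and $w_{l+1}/w_l$ has a finite limit, then BvM($w$) holds if and only if $\Pi(\mathcal M_0(w))=1$.*

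*Condition (5) holds for all $a\ge3$ and fails for all small enough $a$.*

In the positive statements of Theorems 3 and 4 the centring is $\bar P$. It is efficient if $\log f_0$ is bounded, because (1) is automatic when $a_l=O(l)$.

### 2.4 A fractal example

Without monotonicity, the posterior can be much more singular.

**Theorem 5.** *Let $1/2<d\le1$. Put $a_l=l$ if $\lfloor dl\rfloor>\lfloor d(l-1)\rfloor$, and $a_l=l^{-2}$ otherwise. Then BvM($w$) holds efficiently for all admissible $w$ whenever $\log f_0$ is bounded. Almost every prior or posterior draw is carried by a set of Hausdorff dimension $d$.*

*Conversely, a probability measure that belongs to $\mathcal M_0(w)$ for $w_l=l\vee1$ gives no mass to sets of dimension less than $1/2$.*

So $1/2$ is the infimum, over all priors, of the dimensions compatible with the BvM theorem in every admissible space.

### 2.5 Discussion

*The conditions of [4].* By Corollary 1, the restriction $\delta\le\alpha$ for efficient centring cannot be relaxed. Remark 1 below shows the same for the restriction $\delta<\alpha+1/2$ in the Donsker theorem of [4]. A nonconstant $C^1$ density has $|f_0|_l\gtrsim2^{-3l/2}$ for large $l$, so efficiency in all the spaces forces $a_l\lesssim l4^l$, however smooth $f_0$ is.

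*Support and tightness.* For constant $a\ge3$, prior and posterior are carried by every $\mathcal M_0(w)$, see Section 3.6. The finite-dimensional distributions also have the right limit. Yet BvM($w$) fails for all subexponential weights. In the second regime of Theorem 4 this gap between support and tightness disappears.

*Limitations.* Below the threshold we identify critical weights only for the sequences in Theorems 3 and 4. We do not prove that (5) changes only once as $a$ varies.

## 3 Proofs

### 3.1 Preliminaries and notation

We write $E_X$ for posterior expectation. The symbols $\mathbb P,\mathbb E,\|\cdot\|_q$ refer to the joint law of the data and a posterior draw $P$. The variables $Y_i$ always have their prior law. Let $K=\|f_0\|_\infty$. Constants may depend on $f_0$ and on the sequence $(a_l)$.

For large $n$ define
$$m=\max\{l:a_l2^l\le n\},\qquad L=\max\{l:l2^l\le c_0n\}.$$
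If $f_0$ is bounded away from zero, take $c_0\in(0,1]$ so small that the event
$$\mathcal B=\{nP_0(I)/2\le N(I)\le2nP_0(I)\text{ for all }I\text{ of level at most }L\}$$
has probability tending to one. This is possible by Chernoff's inequality and a union bound. Otherwise take $c_0=1$.

*Shrinkage.* For $I\in\mathcal D_l$, let $I_0\supset\dots\supset I_l=I$ be its ancestors and $N_i=N(I_i)$. With $a_0=0$, set
$$s(I)=\frac{n\bar P(I)}{2a_{l+1}+N(I)}=\prod_{i=0}^l\frac{a_i+N_i}{2a_{i+1}+N_i}.\tag{6}$$
Then $\langle\bar P,\psi_I\rangle=s(I)\langle P_n,\psi_I\rangle$, so
$$\langle\bar P-f_0,\psi_I\rangle=s(I)\langle P_n-f_0,\psi_I\rangle-(1-s(I))\langle f_0,\psi_I\rangle.\tag{7}$$
For nondecreasing parameters, $0<s(I)\le1$ and
$$\frac{a_{l+1}}{2a_{l+1}+N(I)}\le1-s(I)\le\sum_{i=0}^l\frac{2a_{i+1}}{N_i}.\tag{8}$$

*Masses and coefficients.* Put $\mu_l^*=2^{l/2}\max_{I\in\mathcal D_l}|\mu(I)|$. For a positive measure, $|\mu|_l\le\mu_l^*$. For a signed measure of total mass zero, the Haar expansion of $1_I$ gives
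$$\mu_l^*\le\sum_{i<l}2^{-(l-i)/2}|\mu|_i.\tag{9}$$
Hence a probability measure $P$ lies in $\mathcal M_0(w)$ if and only if $P_l^*/w_l\to0$. Also, $\mu_l^*/w_l\to0$ uniformly over the measures of total mass zero in a compact subset of $\mathcal M_0(w)$.

*Maxima.* If $\|V_I\|_l\le1$ for all $I\in\mathcal D_l$ and $l\ge2$, then
$$\mathbb E\sup_{l\ge2}\max_{I\in\mathcal D_l}|V_I|\le4+\sum_{l\ge2}2^l4^{1-l}=6.\tag{10}$$

### 3.2 Two criteria

**Proposition 1.** *Suppose that $P_l^*/w_l\to0$ almost surely for each large $n$, and that*
$$\mathbb E\sup_{l>L}\sqrt nP_l^*/w_l\to0.\tag{11}$$
*Then BvM($w$) holds with centring $\bar P$. If in addition $\log f_0$ is bounded and (1) holds, this centring is efficient.*

*Proof. Step 1, high levels.* Since $\bar P_l^*\le E_XP_l^*$, dominated convergence gives $\bar P\in\mathcal M_0(w)$. The bound (11) also holds for $\bar P$. So the levels $l>L$ of $\sqrt n(P-\bar P)$ are negligible.

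*Step 2, low levels.* For integer $q\ge1$,
$$\|2Y_i\|_q^q=\prod_{r=0}^{q-1}\Big(1+\frac r{2a_i+r}\Big)\le e^{q^2/(4a_i)}.\tag{12}$$
If $q\le L$ and $m<l\le L$, then $\sum_{i=m+1}^lq/a_i\le(l-m)2^{m+1-l}\le1$. Lemma 2 therefore gives
$$\|\bar P(I)\|_q\le\|P(I)\|_q\lesssim2^{-l}\qquad(I\in\mathcal D_l,\ l\le L,\ q\le L).$$
Apply Lemma 1 to $I^\pm$ with $T=n$ and $q=l$. This yields $\|\sqrt n\langle P-\bar P,\psi_I\rangle\|_l\lesssim\sqrt l$ for $2\le l\le L$. By (10), for $j\ge2$,
$$\mathbb E\max_{j\le l\le L}\sqrt n|P-\bar P|_l/w_l\lesssim\sqrt j/w_j.$$

*Step 3, finite-dimensional distributions.* Fix $I$ with $P_0(I)>0$ and let $y=P_0(I^-)/P_0(I)$. Almost surely, the posterior share at $I$ has mean tending to $y$. Centred and multiplied by $\sqrt n$, it converges in law to $N(0,y(1-y)/P_0(I))$. This includes $y\in\{0,1\}$, where the variance of the share is $O(n^{-2})$. The shares are independent, and a fixed interval with $P_0(I)=0$ has $\bar P(I)=O(1/n)$.

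The empirical shares $N(I^-)/N(I)$ have the same joint Gaussian limit, and masses are products of shares in both cases. By the delta method, the finite-dimensional limits of $\sqrt n(P-\bar P)$ are those of $\mathbb G$. Truncating at level $j$ and letting $j\to\infty$, as in [6, Proposition 6], proves BvM($w$).

*Step 4, efficiency.* For $l>L$ we have $\sqrt n|f_0|_l\le K\sqrt n2^{-l/2}\lesssim\sqrt l$, and Step 1 controls $\bar P$. For $l\le L$, on $\mathcal B$, (8) gives $1-s(I)\lesssim1\wedge(a_{l+1}2^l/n)$. So (7) implies
$$\sqrt n|\bar P-f_0|_l\lesssim\sqrt n|P_n-f_0|_l+\sqrt{2^la_{l+1}}\,|f_0|_l.$$
By Bernstein's inequality and a union bound, the first term is $O_P(\sqrt l)$ uniformly in $1\le l\le L$. The second is $o(w_l)$ by (1). For fixed $I$, $1-s(I)=O_P(1/n)$, so (7) and the central limit theorem give the finite-dimensional limits. ∎

The second criterion involves only the prior. Fix an interval $I$ of level $k$. For a dyadic $J\subset I$ of level $l$, write
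$$Z(J)=2^{(l-k)/2}P(J)/P(I).$$

**Proposition 2.** *There is $C_0=C_0(K,a_1)$ with the following property. Suppose that, for some $c>0$ and along a sequence $k\to\infty$, there are numbers $b$ with $a_k\le b=O(k)$ and*
$$\Pi\big(\sqrt b\,Z(J)\ge cw_l\text{ for some }l\ge k\text{ and }J\in\mathcal D_l,\ J\subset I\big)\ge e^{C_0b}2^{-k}.\tag{13}$$
*Then BvM($w$) fails.*

*Proof.* Take $n=\lceil b2^k\rceil$, so that $k\le m$. By Lemma 2, with probability at least $1/2$ we have $\sum_{U\in\mathcal D_{k-1}}P(U)^2\le C2^{-k}$. The intervals $U$ with $P(U)\ge2^{-k}$ carry mass at least $1/2$, so by Cauchy–Schwarz there are then at least $2^k/(4C)$ of them. Put $M=12C$. At most $2^{k+1}/M$ intervals have $N(U)>Mb$. Thus, with probability at least $1/2$, at least $2^k/M$ intervals $U\in\mathcal D_{k-1}$ satisfy
$$P(U)\ge2^{-k},\qquad N(U)\le Mb.$$

Condition on the counts and masses at level $k-1$. The data and posterior shares inside distinct intervals $U$ are then independent. For $U$ as above, let $I$ be a half with $P_0(I)\le P_0(U)/2$. It is empty with probability at least $2^{-Mb}$. Given this, its share has density at least $(1-y)^{Mb}$ times that of $Y_k$. So the share is at least $1/4$ with probability at least $4^{-Mb}\Pr(1/4\le Y_k\le3/4)$. As $b\ge a_k\ge a_1$, both events occur with probability at least $e^{-C_0b}$, for a suitable $C_0$.

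Inside an empty $I$ the shares have their prior law. Also $\bar P(I)\le a_k/n$ by (6), so $\bar P(J)\le2^{-l}$ for its descendants of level $l$. By (13), with probability at least $(1-e^{-1/M})/2$ there is an interval $J$ of some level $l\ge k$ with
$$\sqrt n2^{l/2}P(J)\ge cw_l/4,\qquad\bar P(J)\le2^{-l}.$$

Choose the first such $J$, and let $P'$ be another posterior draw, independent of $P$ given $X$. With conditional probability at least $1/2$, $P'(J)\le2^{1-l}$. In that case $\sqrt n2^{l/2}P'(J)\lesssim\sqrt b=o(w_k)$. Hence
$$\sup_{l\ge k}\sqrt n(P-P')_l^*/w_l\ge c/5$$
with probability bounded away from zero. Under BvM($w$), with any centring, $\sqrt n(P-P')$ would converge in law in $\mathcal M_0(w)$. This contradicts the consequence of (9) for compact sets. ∎

### 3.3 Proof of Theorem 1

Suppose that $a_l\ge cl$. Then $2^m\lesssim2^L$. Take $q=\lceil\eta L\rceil$ with $\eta>0$ small. Lemma 2, (12) and the estimate following (12) give $\|P(I)\|_q\lesssim2^{-l}e^{\eta(l-L)/c}$ for $I\in\mathcal D_l$, $l>L$. Therefore
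$$\sqrt n\,\mathbb EP_l^*\le\sqrt n\,2^{l/2+l/q}\max_{I\in\mathcal D_l}\|P(I)\|_q\lesssim\sqrt L\,2^{-(l-L)/4}.$$
Sum over $l>L$ and apply Proposition 1.

Conversely, suppose that $t=l/a_l\to\infty$ along a subsequence. Put $j=\lceil\sqrt t\rceil$, $k=l-j$ and $b=a_l$. Then $k\sim l$ and $ja_l=o(l)$. The prior probability that the $j$ shares along a given path from level $k$ to level $l$ all lie in $[3/4,7/8]$ is at least $e^{-Cja_l}$. This eventually exceeds $e^{C_0b}2^{-k}$. On that event, the endpoint $J$ of the path satisfies
$$\sqrt b\,Z(J)\ge\sqrt l\;t^{-1/2}(3\sqrt2/4)^{\sqrt t}=:\sqrt l\,v_l.$$
Since $3\sqrt2/4>1$, we have $v_l\to\infty$. Choose an admissible $w$ with $w_l\le\sqrt l\,v_l$ along a further subsequence, and apply Proposition 2. ∎

### 3.4 Proofs of Theorem 2 and Corollary 1

Sufficiency of (1) follows from Proposition 1 and Section 3.3.

For necessity, let $I\in\mathcal D_l$ attain $|f_0|_l$, take $n=\lceil a_{l+1}2^l\rceil$ and let $l\to\infty$. Lemmas 1 and 2 give $\sqrt n\langle P-\bar P,\psi_I\rangle=O_P(1)$. Chebyshev's inequality gives $\sqrt n\langle P_n-f_0,\psi_I\rangle=O_P(1)$. Since $\mathbb EN(I)\lesssim a_{l+1}$, (8) gives $(1-s(I))^{-1}=O_P(1)$.

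If BvM($w$) holds efficiently, $\sqrt n(P-f_0)$ is asymptotically tight in $\mathcal M_0(w)$, so
$$\sqrt n\langle P-f_0,\psi_I\rangle=o_P(w_l).\tag{14}$$
By (7), $\sqrt n|f_0|_l=o(w_l)$, which is (1). ∎

*Remark 1.* A Bayesian Donsker theorem centred at the empirical distribution function implies (14) with $w_l=2^{l/2}$, by asymptotic equicontinuity. For $f_0\propto1+x^\alpha$ and the priors of [4], the argument above then forces $\delta<\alpha+1/2$.

*Proof of Corollary 1.* The bound $a_l\gtrsim l$ is necessary by Theorem 1. Condition (1) holds for all admissible $w$ exactly when $\sqrt{2^la_{l+1}}\,|f_0|_l=O(\sqrt l)$.

Hölder densities satisfy $|f_0|_l\lesssim2^{-l(1/2+\alpha)}$, and $f_0\propto1+x^\alpha$ attains this order. This proves the first part.

Bounded densities satisfy $|f_0|_l\le K2^{-l/2}$, so $a_l\asymp l$ suffices in the second part. If $a_{l+1}/l\to\infty$ along a subsequence, put $\epsilon_l=\frac12\wedge(l/a_{l+1})^{1/4}$ along it and $\epsilon_l=0$ elsewhere. Then
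$$f_0(x)=1+\sum_{l\ge1}\epsilon_l\sin(2\pi2^lx)1_{[2^{-l},2^{1-l})}(x)$$
is a positive continuous density with $|f_0|_l\gtrsim\epsilon_l2^{-l/2}$. It violates the condition.

Finally, $E\sqrt{2Y_i}\le1-1/(16a_i+8)$. Let $I_l(x)\in\mathcal D_l$ contain $x$. For almost every $x$ these intervals are eventually empty. So if $\sum a_i^{-1}=\infty$, then $E_X\sqrt{2^lP(I_l(x))}\to0$. By the differentiation theorem and Fatou's lemma, the absolutely continuous part of $P$ vanishes. The prior is the case $n=0$. ∎

### 3.5 Proofs of Theorem 3 and of the first part of Theorem 4

Both settings satisfy (3). We use the notation and facts of Section 4.3, in particular $q_l\asymp a_l$. Formula (4) is proved in Lemma 3.

*Upper bound.* By Proposition 1, it suffices to show that $\mathbb E\sup_{l>L}\sqrt nP_l^*/\omega_l=O(1)$.

Taking $k=l$ in (2) gives $\omega_l\ge\sqrt{a_l}\,2^{l/q_l}\gtrsim l/\sqrt{a_l}\gtrsim\sqrt l$. For $L<l\le m$, Lemma 2 gives
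$$\sqrt n2^{l/2}\|P(I)\|_l\lesssim\sqrt l+l/\sqrt{a_l}\lesssim\omega_l,\tag{15}$$
so (10) handles these levels.

For $l>m$ and $I\in\mathcal D_l$, take $q=q_m$ and put
$$V(I)=\frac{2^{-l}(2^mP(I))^q}{\prod_{i=m+1}^lEY_i^q}.$$
Since $n2^{-m}\asymp a_m\asymp q$, Lemma 2 gives constants $C$ and $\vartheta<1$ such that
$$\sum_{I\in\mathcal D_l}\mathbb EV(I)\le C^q,\qquad\sum_{I\in\mathcal D_l}\mathbb E[V(I)1_{N(I)\ge1}]\le C^q\vartheta^{l-m}.$$
Given $X$, the sum of $V(I)$ over the empty intervals of level $l$ is a submartingale in $l$. Indeed, the halves of an empty interval are empty and their shares have the prior law.

Apply Doob's inequality to this sum, and a union bound to the nonempty intervals. After enlarging $C$, we obtain $\mathbb P(\sup_IV(I)^{1/q}>Cy)\le y^{-q}\le y^{-2}$ for $y\ge1$. By (2) with $k=m$,
$$\sqrt n2^{l/2}P(I)\lesssim\omega_lV(I)^{1/q}.$$
This proves the upper bound.

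*Lower bound for constant parameters.* Suppose that $w_l=O(2^{l/q(a)})$. Apply Lemma 4 with $x=\epsilon2^k$. Its increments $\xi_i$ are i.i.d. and nondegenerate, with nonnegative mean by (5). Hence $Ee^{\xi_i}>1$ and $\tau<\infty$ almost surely. Choose $\mathcal T$ with $\Pr(\tau\in\mathcal T)\ge1/2$.

With prior probability at least $c\epsilon^{-1}2^{-k}$, some $J$ of some level $l$ then has $Z(J)\ge\epsilon^{1/q(a)}2^{l/q(a)}$. For a small fixed $\epsilon$ this is (13), with $b=a$.

*Lower bound for diverging parameters.* Suppose that $w_l=O(\omega_l)$. Admissibility and (4) force $a_l=o(l)$. Put $a=a_k$ and $q=q_k$. We apply Lemma 4 with $x=2^ke^{-C_1a}$, for a large constant $C_1$.

Let $l_1=k+\lfloor D'k/a\rfloor$. By (17), for large $k$ and $k<i\le l_1$, the increments $\xi_i$ have mean at least $ca$ and variance at most $Ca$, with $c$ independent of $D'$. By Kolmogorov's inequality, with probability tending to one,
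$$\max_{k<l\le l_1}|S_l-ES_l|\le\sqrt{ak}=o(k).$$
For $D'$ large, this event implies $\tau\le l_1$. Also
$$ES_l-\log x=H(k,l,q)+C_1a,\qquad0\le S_\tau-\log x\le q\log2.$$
So, with probability tending to one, $\tau$ belongs to
$$\mathcal T=\{l:k<l\le l_1,\ |H(k,l,q)|\le a\sqrt k\}.$$
By Lemma 4, with prior probability at least $c8^{-q}e^{C_1a}2^{-k}$, there is a $J$ of level $l\in\mathcal T$ with $Z(J)\ge e^{-C_1a/q}e^{u(k,l)}$. By Lemma 3(b), $\sqrt a\,Z(J)\gtrsim\omega_l\gtrsim w_l$. For $C_1$ large this is (13), with $b=a$. ∎

### 3.6 End of the proof of Theorem 4

Write $\varphi(t)=\varphi(a,t)$ and
$$h(t)=t\varphi'(t)-\varphi(t),\qquad g(t)=\frac{\log2+\varphi(t)}{t\log2}.$$
The function $h$ increases from $0$ to infinity, and $g$ has its unique minimum at the solution $p$ of $h(p)=\log2$. Put $\gamma_0=g(p)$. Condition (5) says that $p\le q(a)$.

*Both regimes occur.* For $a\ge3$ we have $2e^{\varphi(4)}\le20/21$. Thus $\gamma_0<0$, so $\varphi(p)<0$ and $p<q(a)$. The same bound gives $\sum_l(P_l^*)^4<\infty$ almost surely under the prior and, by Lemma 2, under the posterior.

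As $a\to0$, with $\Psi$ the digamma function,
$$\varphi(t)=(t/2-1)\log2-a(\Psi(t)-\Psi(1))+O(a^2)$$
near $t=2$, and the expansion can be differentiated in $t$. Hence $q(a)\to2$ and $h(q(a))=\log2+(3-\pi^2/3)a+o(a)$, which is eventually less than $\log2$.

Now suppose that (5) fails. Then $\varphi(p)>0$, so $p\gamma_0>1$. Let $w_{l+1}/w_l\to2^\gamma$.

*Necessity.* There are infinitely many disjoint empty intervals. The normalised and rescaled restrictions of $P$ to them are independent prior draws. For fixed $k$ we have $w_{k+j}\asymp w_j$. So if one of these draws is outside $\mathcal M_0(w)$, then so is $P$. Therefore $\Pi(\mathcal M_0(w))<1$ implies that the posterior gives $\mathcal M_0(w)$ mass zero.

*Sufficiency, step 1.* Assume $\Pi(\mathcal M_0(w))=1$, and let $R=\sup_lP_l^*/w_l$ for a prior draw. We show that $ER^r<\infty$ for all $0<r<p$.

We use Biggins' theorem [2] on the number of particles above a line in a branching random walk. In our setting it states that, for $0<t<p$ and almost surely,
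$$\frac1k\log\#\{I\in\mathcal D_k:2^{k/2}P(I)\ge e^{k\varphi'(t)}\}\to d_t:=\log2-h(t)>0.\tag{16}$$
Note that $\varphi'(t)=g(t)\log2-d_t/t$. Letting $t\uparrow p$ shows that $\gamma\ge\gamma_0$. If $\gamma>\gamma_0$, then $ER^p\le\sum_l2^{p\gamma_0l}w_l^{-p}<\infty$.

If $\gamma=\gamma_0$, fix $t<p$. Since $g(t)>\gamma$, we have $w_{k+j}\le C2^{g(t)k}w_j$ for all $j,k$. Thus $R\ge C^{-1}e^{-kd_t/t}\max_IR_I$, where $I$ ranges over the set in (16). The $R_I$ are independent copies of $R$, independent of that set. Choose $B$ with $\Pi(R\le B)\ge1/2$. For any $\epsilon\in(0,1)$ and large $k$, (16) then forces
$$\Pi(R>CBe^{kd_t/t})\le(\log4)\,e^{-kd_t(1-\epsilon)}.$$
So $\Pi(R>y)\lesssim y^{-t(1-\epsilon)}$, which proves the claim.

*Step 2.* Put $\vartheta=(a+p)/(2a+p)<1$. Choose $r\in(1,p)$ and $\gamma'<\gamma_0$, close to $p$ and $\gamma_0$, such that
$$r\gamma'>1,\qquad\vartheta\,2^{r(g(r)-\gamma')}<1.$$
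We have $w_{i+j}\gtrsim2^{\gamma'i}w_j$ for all $i,j$.

Let $\mathcal U_m=\mathcal D_m$. For $i>m$, let $\mathcal U_i$ consist of the intervals of level $i$ with a nonempty parent. Every interval of level at least $m$ either lies in some $\mathcal U_i$ or descends from an empty member of one. For empty $U$, let $R_U$ be the copy of $R$ defined by the cascade inside $U$. Otherwise put $R_U=0$. Then
$$\sup_{l\ge m}\Big(\frac{\sqrt nP_l^*}{w_l}\Big)^r\lesssim\sum_{i\ge m}\sum_{U\in\mathcal U_i}\big(\sqrt n\,2^{i(1/2-\gamma')}P(U)\big)^r(1+R_U^r).$$
Given $X$, the variable $R_U$ is independent of $P(U)$. Lemma 2, applied to the parent of $U$ when $i>m$, gives
$$\mathbb E[P(U)^r1_{U\in\mathcal U_i}]\lesssim2^{-mr}(\vartheta EY_1^r)^{i-m}.$$
As $n\asymp2^m$, the expectation of the double sum is at most a constant times
$$2^{m(1-r\gamma')}\sum_{j\ge0}\big(\vartheta\,2^{r(g(r)-\gamma')}\big)^j\to0.$$
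In particular the double sum is almost surely finite. Since each cascade inside an empty $U$ belongs to $\mathcal M_0(w)$, it follows that $P_l^*/w_l\to0$ almost surely.

The levels $L<l\le m$ are negligible by the first inequality of (15) and by (10), because $w$ grows exponentially. Proposition 1 concludes the proof. ∎

## 4 Appendix: remaining proofs

### 4.1 Proof of Theorem 5

Let $\mathcal S=\{l:\lfloor dl\rfloor>\lfloor d(l-1)\rfloor\}$. On $\mathcal B$, for $I$ of level $l\le L$, (6) gives $|\log s(I)|\lesssim(l+1)2^l/n\lesssim1$. Hence $\bar P(I)\lesssim2^{-l}$, and Lemma 1 applies with $T\asymp n$. Steps 2–4 of Proposition 1 therefore remain valid, with posterior norms on $\mathcal B$ in Step 2 and with $l+1$ in place of $a_{l+1}$ in Step 4. It remains to treat $l>L$.

Along a fixed path, let $D_j$ count the levels in $(L,3L]$ whose interval contains $X_j$. Then $P_0(D_j\ge t)\le K2^{-L-t}$ for integers $t\ge1$, so $E(3/2)^{\sum_jD_j}\le e^{CL}$. By a union bound, with probability tending to one, $\sum_{L<i\le3L}N_i\le C'L$ along all paths. Since $n^22^{-3L}\to0$, we may also assume that all counts at level $3L$ are at most one.

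Work on these events and $\mathcal B$, and take $q=\lceil\eta L\rceil$ with $\eta$ small. By Lemma 1, a mass at level $L$ has posterior $q$-norm $O(2^{-L})$. A share at level $i\in\mathcal S$ has posterior $q$-norm at most $(i+N_i+q)/(2i)$. The other shares are at most one. So, for large $n$ and $l>L$,
$$(E_XP(I)^q)^{1/q}\lesssim2^{-L-d(l-L)}e^{2\eta(l-L)},\qquad\sqrt n\,E_XP_l^*\lesssim\sqrt L\,\big(2^{1/2-d}e^{3\eta}\big)^{l-L}.$$
The last bound is summable in $l$ for small $\eta$. It gives Step 1 on an event of probability tending to one, which proves the efficient BvM theorem.

For the dimension, draw $P\sim\Pi$ and then $x\sim P$. The shares along the path of $x$ are independent $\mathrm{Beta}(a_l+1,a_l)$ variables. Their negative logarithms have summable means outside $\mathcal S$. On $\mathcal S$ they have bounded variances and means tending to $\log2$. By the strong law, $P(I_l(x))=2^{-dl+o(l)}$ almost surely. The set of such $x$ has full $P$-measure, and hence dimension $d$ by Billingsley's lemma [3].

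The same argument applies to a posterior draw inside each empty interval. These intervals cover everything except the observations. The observations carry no mass, because $\prod_{i\in\mathcal S}(i+n)/(2i+n)=0$.

For the converse, (9) gives $P(I)\lesssim l2^{-l/2}$ for $I\in\mathcal D_l$, $l\ge1$. Covering by dyadic intervals shows that sets of dimension less than $1/2$ are null. ∎

### 4.2 Lemmas on products of Beta variables

The first lemma does not require monotonicity.

**Lemma 1.** *Let $T>0$ satisfy $Ts(U)\le n$ for all strict ancestors $U$ of $I$. Then, for $q\ge2$ and a universal constant $C$,*
$$\big(E_X|P(I)-\bar P(I)|^q\big)^{1/q}\le C\Big(\sqrt{q\bar P(I)/T}+q/T\Big).$$

*Proof.* Of two Beta laws with the same mean, the one with the larger sum of parameters is smaller in convex order. Indeed, the ratio of its density to the other is unimodal, so the densities cross twice.

Let $p_i=\bar P(I_i)$. The $i$-th posterior share along the path has mean $p_i/p_{i-1}$. By (6), its parameters sum to $2a_i+N_{i-1}\ge Tp_{i-1}$. Replacing the independent factors one at a time, we see that $P(I)$ is dominated in convex order by a product of independent $\mathrm{Beta}(Tp_i,T(p_{i-1}-p_i))$ variables. This product has the law of $B\sim\mathrm{Beta}(Tp_l,T(1-p_l))$.

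If $G\sim\mathrm{Gamma}(T)$ is independent of $B$, then $BG\sim\mathrm{Gamma}(Tp_l)$ and $E[BG/T\mid B]=B$. Conclude by Jensen's inequality and the standard bound $\|\mathrm{Gamma}(x)-x\|_q\lesssim\sqrt{qx}+q$. ∎

**Lemma 2.** *Let $(a_l)$ be nondecreasing, $f_0\le K$ and $n\ge2a_1$. For $q\ge1$ and $I\in\mathcal D_l$,*
$$\|P(I)\|_q\le B_{l,q}:=e^{4K}\big(2^{-(l\wedge m)}+q/n\big)\prod_{i=m+1}^l\|Y_i\|_q.$$
*If $l>m$, then also*
$$\mathbb E[P(I)^q1_{N(I)\ge1}]\le Kn2^{-m}\Big(1+\frac q{a_m}\Big)\Big(\frac{a_m+q}{2a_m+q}\Big)^{l-m}B_{l,q}^q.$$

*Proof.* The case $l=0$ is trivial. Write $(x)_q=\Gamma(x+q)/\Gamma(x)$, so that $x^q\le(x)_q\le(x+q)^q$. Regrouping the Beta moments gives
$$E_XP(I)^q=\frac{(a_l+N_l)_q}{(2a_1+n)_q}\prod_{i=1}^{l-1}\frac{(a_i+N_i)_q}{(2a_{i+1}+N_i)_q}.$$
Each factor in the product is at most one. For $0<x\le y$ and integer $N\ge0$,
$$(x+N)_q\le(x)_q(1+q/x)^N,\qquad\frac{(x+N)_q}{(y+N)_q}\le\frac{(x)_q}{(y)_q}\Big(\frac{1+q/x}{1+q/y}\Big)^N.$$
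Both hold because the ratio between the left sides at $N+1$ and at $N$ is nonincreasing in $N$.

If $l\le m$, put $b=n2^{-l}\ge a_l$. Then
$$\mathbb EP(I)^q\le n^{-q}(b)_q\,\mathbb E(1+q/b)^{N_l}\le n^{-q}(b+q)^qe^{Kq}.$$

If $l>m$, put $b_m=\min(n2^{-m},a_{m+1})$ and $b_i=a_i$ for $i>m$. Then $b_m\ge\max(a_m,n2^{-m-1})$. Drop the factors with $i<m$ and increase $a_m$ to $b_m$. This gives
$$E_XP(I)^q\le n^{-q}(b_m)_q\prod_{i=m+1}^lEY_i^q\ \prod_{i=m}^l\rho_i^{N_i},$$
where $\rho_i=(1+q/b_i)/(1+q/(2b_{i+1}))$ for $i<l$, and $\rho_l=1+q/b_l$. By independence of the observations,
$$\mathbb E\prod_{i=m}^l\rho_i^{N_i}=(1+\sigma)^n,\qquad\sigma=\sum_{i=m}^lP_0(I_i)(\rho_i-1)\prod_{j=m}^{i-1}\rho_j.$$

To bound $\sigma$, set $t_i=2^{-i}(1+q/b_i)\prod_{j=m}^{i-1}\rho_j$ for $m\le i\le l$, and $t_{l+1}=0$. Direct calculation gives
$$\frac{t_{i+1}}{t_i}=\frac{b_{i+1}+q}{2b_{i+1}+q}\quad(i<l),\qquad2^{-i}(\rho_i-1)\prod_{j=m}^{i-1}\rho_j\le\frac{2q}{b_m+q}(t_i-t_{i+1})\quad(i\le l).$$
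The sum telescopes, so $\sigma\le2Kq2^{-m}/b_m\le4Kq/n$. This proves the first bound. For the second, use $1_{N_l\ge1}\le N_l$ and
$$\mathbb E\Big[N_l\prod_{i=m}^l\rho_i^{N_i}\Big]\le nKt_l(1+\sigma)^{n-1},$$
together with the formula for $t_{i+1}/t_i$. ∎

### 4.3 Properties of the critical weights

Write $\varphi_i(t)=\varphi(a_i,t)$ and $h_i(t)=t\varphi_i'(t)-\varphi_i(t)$. Each $h_i$ is nonnegative and increasing. By the convex order used in Lemma 1, $q(a)$ is nondecreasing.

Stirling's formula gives, as $a\to\infty$ with $t/a$ in a compact subset of $(0,\infty)$,
$$\varphi=a\Lambda(t/a)+O(1),\quad\partial_t\varphi=\Lambda'(t/a)+O(1/a),\quad\partial_t^2\varphi\asymp1/a,\quad\partial_a\varphi=O(1).\tag{17}$$
Since $\Lambda'(\kappa)>0$, it follows that $q(a)=\kappa a+O(1)$ and $q'(a)=O(1)$. Also $h_i(t)\asymp a_i$ and $h_i'(t)=O(1)$ when $t\asymp a_i$.

Put
$$u(k,l)=\frac{l\log2+\sum_{i=k+1}^l\varphi_i(q_k)}{q_k},\qquad H(k,l,t)=\sum_{i=k+1}^lh_i(t)-l\log2.$$
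Then $\omega_l=\sqrt{a_l}\max_ke^{u(k,l)}$. Since $\varphi_{j+1}(q_{j+1})=0$, differentiation in the exponent gives, for $j<l$,
$$u(j+1,l)-u(j,l)=\int_{q_j}^{q_{j+1}}H(j,l,t)\,t^{-2}\,dt.\tag{18}$$

**Lemma 3.** *Assume (3) and $a_l\to\infty$.*

*(a) For some $D$ and all large $l$, the function $u(\cdot,l)$ has a maximiser $j\ge l-\lceil Dl/a_l\rceil$. Moreover, (4) holds.*

*(b) Suppose also that $a_l=o(l)$, and fix $D'$. If $k$ is large, $k<l\le k+D'k/a_k$ and $|H(k,l,q_k)|\le a_k\sqrt k$, then $\omega_l\lesssim\sqrt{a_k}\,e^{u(k,l)}$.*

*Proof.* (a) All the norms in (2) are at most one, and $u(l,l)>0$.

First consider $j$ with $q_j<q_l/2$. By (3), there is $\epsilon>0$ such that $q_i\ge3q_l/4$ for $(1-\epsilon)l\le i\le l$. For these $i$,
$$\|\sqrt2Y_i\|_{q_j}\le\|\sqrt2Y_i\|_{2q_i/3}\le e^{-c},$$
because $\Lambda(2\kappa/3)<0$. So $u(j,l)\le l(\log2/q_j-c\epsilon)$, which is negative outside a fixed finite set of indices $j$. For each $j$ in that set, $u(j,l)/l\to(1/q_j-1/2)\log2<0$. Hence no $j$ with $q_j<q_l/2$ is a maximiser.

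Next suppose that $q_j\ge q_l/2$ and $j<l-\lceil Dl/a_l\rceil$. For $t\ge q_j$, the last $\lceil Dl/a_l\rceil$ terms of the sum in $H(j,l,t)$ are each at least $ca_l$. For $D$ large, (18) is therefore nonnegative. This locates a maximiser.

For this maximiser $j$, (3) gives $q_j=\kappa a_l+O(1)$. Now (4) follows from $(l\log2)/q_l\le u(j,l)\le(l\log2)/q_j$.

(b) Write $a=a_k$. By (a), we need only consider $j$ with $|j-k|=O(k/a)$. In this range, (3) gives $q_{j+1}-q_j=O(a/k)$.

For $t\in[q_j,q_{j+1}]$ we thus have $|t-q_k|\lesssim(|j-k|+1)a/k$. The sum in $H$ has $O(k/a)$ terms, so
$$H(j,l,t)=H(j,l,q_k)+O(|j-k|+1).$$
The difference $H(j,l,q_k)-H(k,l,q_k)$ has the sign of $k-j$ and modulus of order $a|j-k|$. As $a\to\infty$, it follows that $H(j,l,t)$ has the sign of $k-j$ when $|j-k|\ge C\sqrt k$, and is $O(a\sqrt k)$ otherwise. By (18),
$$\max_ju(j,l)-u(k,l)\lesssim\sqrt k\cdot\frac ak\cdot\frac{a\sqrt k}{a^2}=1.$$
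Since $a_l\asymp a_k$, this proves (b). ∎

### 4.4 A first passage bound

Fix $I\in\mathcal D_k$ and $q=q_k$. For $i>k$ let $A_i=Y_i^q/(2EY_i^q)$, so that $A_i\le2^{q-1}$. Let $\xi_i$ be independent variables with $EF(\xi_i)=2E[A_iF(\log A_i)]$ for bounded measurable $F$. They satisfy
$$E\xi_i=h_i(q)-\log2,\qquad\mathrm{Var}\,\xi_i=q^2\varphi_i''(q).$$
Put $S_l=\sum_{i=k+1}^l\xi_i$. For $x>1$, let $\tau=\min\{l>k:S_l\ge\log x\}$.

**Lemma 4.** *Let $\mathcal T$ be a finite set of levels greater than $k$. Suppose that $Ee^{\xi_i}\ge\theta>1$ for $k<i\le\max\mathcal T$. Then, with prior probability at least $c_\theta8^{-q}x^{-1}\Pr(\tau\in\mathcal T)^2$, some $J\subset I$ of level $l\in\mathcal T$ satisfies*
$$Z(J)\ge(x2^{-k})^{1/q}e^{u(k,l)}.$$

*Proof.* The desired inequality is $M(J)\ge x$, where
$$M(J)=\frac{(P(J)/P(I))^q}{\prod_{i=k+1}^l2EY_i^q}.$$
Let $W$ be the sum of $M(J)$ over the intervals with level in $\mathcal T$ at which $M$ first reaches $x$ along their path. By the definition of the $\xi_i$, weighting the paths of a given length by $M$ turns the law of $\log M$ into that of $S$. Hence $EW=\Pr(\tau\in\mathcal T)$.

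Each term of $W$ is at most $2^qx$, so the diagonal contributes at most $2^qx$ to $EW^2$. Group the other pairs by their last common ancestor $U$, at which $x$ has not yet been reached. Given the shares down to $U^\pm$, their expected contribution is at most $2M(U^-)M(U^+)\le4^qM(U)^2$. With $\nu=\tau\wedge\max\mathcal T$, we get
$$EW^2\le2^qx+4^q\,E\sum_{k\le l<\nu}e^{S_l}.$$
Summing the conditional increments of $e^{S_l}$ gives
$$(\theta-1)\,E\sum_{k\le l<\nu}e^{S_l}\le Ee^{S_\nu}\le2^qx.$$
Thus $EW^2\le C_\theta8^qx$. The result follows from $\Pi(W>0)\ge(EW)^2/EW^2$. ∎

## References

[1] S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. arXiv:2308.04916, 2023.

[2] J. D. Biggins. Chernoff's theorem in the branching random walk. *J. Appl. Probab.*, 14:630–636, 1977.

[3] P. Billingsley. *Ergodic Theory and Information*. Wiley, 1965.

[4] I. Castillo. Pólya tree posterior distributions on densities. *Ann. Inst. Henri Poincaré Probab. Stat.*, 53:2074–2102, 2017.

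[5] I. Castillo and R. Mismer. Spike and slab Pólya tree posterior densities: adaptive inference. *Ann. Inst. Henri Poincaré Probab. Stat.*, 57:1521–1548, 2021.

[6] I. Castillo and R. Nickl. On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.*, 42:1941–1969, 2014.

[7] I. Castillo and T. Randrianarisoa. Optional Pólya trees: posterior rates and uncertainty quantification. *Electron. J. Stat.*, 16:6267–6312, 2022.

[8] T. S. Ferguson. Prior distributions on spaces of probability measures. *Ann. Statist.*, 2:615–629, 1974.

[9] J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Advances in Math.*, 22:131–145, 1976.

[10] C. H. Kraft. A class of distribution function processes which have derivatives. *J. Appl. Probab.*, 1:385–388, 1964.

[11] M. Lavine. Some aspects of Pólya tree distributions for statistical modelling. *Ann. Statist.*, 20:1222–1235, 1992.

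[12] R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*. Springer, 1997.

[13] K. Ray. Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.*, 45:2511–2536, 2017.
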